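\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\Lex}{L_{\rm ex}}
\newcommand{\Pex}{\Phi_{\rm ex}}

\title{Horizon-uniform conditioning in linear-quadratic regulation:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the multiple-shooting matrix of a stabilizable and detectable continuous-time linear-quadratic regulator has, at a fixed step size, a condition number bounded independently of the horizon. This theorem is due to Huang, \'Alvarez Yuste, Guseynov, Liu and Gonz\'alez-Conde. Their proof block-diagonalizes the matrix with a Riccati--Lyapunov transformation and relies on the convergence theory of Riccati equations. We use neither. One Lyapunov function gives the stability constants, and variation of constants for a trajectory with jumps gives the bound on the inverse. The result holds for every horizon, every step size and every admissible choice of stability constants, and our explicit bound is never larger than theirs. In their input model, we also recover their quantum complexity bounds for estimating the optimal cost and the optimal control at a grid point, with a Taylor polynomial in place of Gauss--Legendre discretization.
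\end{abstract}

\section{Introduction}

The linear-quadratic regulator (LQR) is the basic model of optimal control \cite{AM,Lib}. On a finite time interval it can be solved through a nonlinear differential Riccati equation, or through a linear boundary-value problem for the state and the costate. The second form suits quantum linear-systems algorithms, provided that the discretized problem is well conditioned. This needs proof, because the state--costate flow has exponentially growing solutions.

Recently, Huang \emph{et al.}~\cite{H} proved an explicit condition-number bound for the multiple-shooting discretization of this problem. Under stabilizability and detectability, the bound is uniform in the horizon at a fixed step size. They used it to obtain quantum algorithms for the optimal cost and control. Their proof has two parts. The first compares the differential Riccati equation with the algebraic one, using three theorems of Callier, Winkin and Willems~\cite{CWW}. The second builds a change of variables from the Riccati solution and the solution of a differential Lyapunov equation, and then brings the shooting matrix to block-diagonal form by row and column operations. A different quantum approach, which encodes the Riccati solution itself, is due to Wang \emph{et al.}~\cite{W}.

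Horizon-uniform estimates for optimality systems were known earlier. Gr\"une, Schaller and Schiela~\cite{GSS} and Breiten and Pfeiffer~\cite{BP} proved them in function spaces, and P.~C.~Huang and Song~\cite{HS} give a discrete-time version under hyperbolicity and transversality hypotheses. These estimates do not have the explicit form obtained in \cite{H}. The argument closest to ours is \cite[Lemma~2.5]{BP}, which makes the system triangular with the algebraic Riccati solution and solves it backward and then forward. General terminal weights need a second, variational argument there. Riccati substitutions, and the relation between shooting matrices and Green's functions, are classical in the numerical analysis of boundary-value problems \cite{AMR}.

In this work, we prove the conditioning theorem of \cite{H} in full, including the existence of its stability constants. From control theory we use only the textbook solution of the finite-horizon LQR problem and Lyapunov's theorem for a Hurwitz matrix. The individual devices are known and are credited below. Our contribution is to show that they give the explicit bound directly. We then derive the quantum estimation theorems and the dimension-uniform example of \cite{H}. No result of that paper is assumed.

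Section~\ref{sec:overview} explains the ideas, Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:main} states the results. The whole proof of the conditioning theorem is in Sections~\ref{sec:stability} and~\ref{sec:conditioning}, and the rest of Section~\ref{sec:proofs} treats its applications. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:primitives} states the standard quantum subroutines.

\section{Overview of results and key ideas}\label{sec:overview}

\paragraph{Stability from one Lyapunov function.}
The optimal remaining cost decreases along optimal trajectories, but it may be only semidefinite. Detectability supplies a fixed quadratic form whose sum with a multiple of this cost is a strict Lyapunov function for every horizon. Hence we need not know whether the Riccati solution converges. This device is used in model predictive control by Grimm \emph{et al.}~\cite{GMTT}.

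\paragraph{Conditioning from trajectories with jumps.}
Any vector of nodal values defines a piecewise solution of the state--costate equation. The shooting matrix returns the boundary data and the jumps of this solution. The substitution $z=\lambda-Px$, which is also the first step in \cite{H}, makes the equation triangular. We stop there and express the solution through its jumps. The coupling that \cite{H} removes by a second transformation costs one integral of a scalar exponential.

\paragraph{The one-step propagator.}
For the quantum algorithms, we first amplify the encoding of the one-step generator \cite{LC,GSLW}. We then sum its Taylor series, as in \cite{BCCKS,BC}. The normalization is at most $e$ for every degree, so no estimates on quadrature weights, Runge--Kutta coefficients or Pad\'e remainders are needed.

\section{Problem formulation and assumptions}\label{sec:problem}

For $T>0$, a state $x(t)\in\mathbb R^n$ and a control $u(t)\in\mathbb R^d$, the LQR problem is to minimize
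\[
J[u]=\frac12\int_0^T\bigl(x^\top Qx+u^\top Ru\bigr)\,\mathrm dt+\frac12x(T)^\top Gx(T),
\qquad \dot x=Ax+Bu,\quad x(0)=x^0 .
\]
All matrices are real and constant, and the weights are symmetric with $Q,G\succeq0$ and $R\succ0$. Put $D=BR^{-1}B^\top$, and let $J^*$ and $u^*$ be the optimal cost and control. Norms are Euclidean or spectral, $\kappa(X)=\|X\|\|X^{-1}\|$, and $\|X\|_{\max}$ is the largest absolute entry. The grid has $m\ge2$ nodes $t_k=kh$, $0\le k<m$, with $h=T/(m-1)$. Let $\varepsilon>0$ and $0<\delta<1$.

\begin{problem}[Optimal-cost estimation]\label{pr:cost}
With probability at least $1-\delta$, output a number within $\varepsilon$ of $J^*$.
\end{problem}

\begin{problem}[Optimal-control estimation]\label{pr:control}
For a given node $t_k$, with probability at least $1-\delta$, output a vector within $\varepsilon$ of $u^*(t_k)$.
\end{problem}

\paragraph{Input model.}
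A unitary \emph{encodes $X$ at scale $\alpha$} if its block with all ancillas in $\ket0$ is exactly $X/\alpha$, padded with zeros. The next assumption is the input model of \cite{H}. It plays no part in the conditioning theorem.

\begin{assumption}[Input access]\label{ass:access}
The matrices $A,B,Q,R,G$ have at most $s$ nonzero entries per row and column. Each nonzero one, $X$, is encoded at scale $\alpha_X=s\|X\|_{\max}$ by an oracle with $\mathcal O(\log(2nd))$ ancillas. If $x^0\ne0$, an oracle prepares $\ket{x^0}=x^0/\|x^0\|$. Oracles may be inverted and controlled. The norm $\|x^0\|$ is known, and the other norms and stability parameters in our bounds are known up to constant factors.
\end{assumption}

\paragraph{Stability assumptions.}
A matrix is Hurwitz if its spectrum lies in the open left half-plane.

\begin{assumption}[Stabilizability and detectability]\label{ass:stab}
For some real matrices $K$ and $F$, both $A_K=A+BR^{-1/2}K$ and $A_F=A+FQ^{1/2}$ are Hurwitz.
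\end{assumption}

\paragraph{Boundary-value formulation.}
We recall the textbook solution of the LQR problem \cite{AM,Lib}, which needs no stability assumption. The equation
\begin{equation}\label{eq:dre}
\dot P+A^\top P+PA-PDP+Q=0,\qquad P(T)=G,
\end{equation}
has a unique solution on $[0,T]$, and $P(t)=P(t)^\top\succeq0$. The least cost on $[t,T]$ from the state $\xi$ is $\frac12\xi^\top P(t)\xi$. The optimal state $x$ and the costate $\lambda=Px$ satisfy
\begin{equation}\label{eq:ode}
\frac{\mathrm d}{\mathrm dt}\begin{bmatrix}x\\ \lambda\end{bmatrix}=H\begin{bmatrix}x\\ \lambda\end{bmatrix},
\qquad H=\begin{bmatrix}A&-D\\-Q&-A^\top\end{bmatrix},
\end{equation}
with $x(0)=x^0$ and $\lambda(T)=Gx(T)$, and
\begin{equation}\label{eq:outputs}
J^*=\tfrac12(x^0)^\top\lambda(0),\qquad u^*(t)=-R^{-1}B^\top\lambda(t).
\end{equation}

\section{Main results}\label{sec:main}

With $\Pex=e^{hH}$, the multiple-shooting matrix is the $m\times m$ block matrix
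\[
\Lex=\begin{bmatrix}B_0&&&B_T\\-\Pex&I_{2n}&&\\&\ddots&\ddots&\\&&-\Pex&I_{2n}\end{bmatrix},
\qquad
B_0=\begin{bmatrix}I_n&0\\0&0\end{bmatrix},\quad
B_T=\begin{bmatrix}0&0\\-G&I_n\end{bmatrix}.
\]
It maps the nodal values $(x(t_k),\lambda(t_k))_{k=0}^{m-1}$ of the optimal solution to $(x^0,0,\ldots,0)$.

\paragraph{Conditioning.}
Let $A_c(t)=A-DP(t)$, and let $\Psi(t,\tau)$ be the propagator of $\dot x=A_c(t)x$.

\begin{proposition}[Stability constants]\label{prop:stab}
Under Assumption~\ref{ass:stab}, there exist $M_c\ge1$, $\alpha_c>0$ and $M_P\ge0$ such that, for all $T>0$ and $0\le\tau\le t\le T$,
\begin{equation}\label{eq:stab}
\|P(t)\|\le M_P,\qquad \|\Psi(t,\tau)\|\le M_ce^{-\alpha_c(t-\tau)} .
\end{equation}
\end{proposition}

Fix \emph{any} such constants, and set
\[
w=\frac{M_c^2\|D\|}{2\alpha_c},\qquad
M_0=(1+M_P)^2(M_c+2w),\qquad
\gamma_h=\sum_{i=0}^{m-1}e^{-\alpha_chi}=\frac{1-e^{-\alpha_chm}}{1-e^{-\alpha_ch}} .
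\]

\begin{theorem}[Horizon-uniform conditioning]\label{thm:cond}
Under Assumption~\ref{ass:stab}, for every $T>0$ and $m\ge2$, the matrix $\Lex$ is invertible and
\[
\|\Lex^{-1}\|\le M_0\gamma_h,\qquad
\kappa(\Lex)\le M_0\gamma_h\Bigl(1+\max\bigl\{\|e^{hH}\|,\sqrt{1+\|G\|^2}\bigr\}\Bigr).
\]
Since $\gamma_h\le(1-e^{-\alpha_ch})^{-1}$, both quantities are bounded uniformly in $T$ when $h$ and the system matrices are fixed. Let $L$ be the same block matrix with $\Phi$ in place of $\Pex$. If $\|\Phi-\Pex\|\|\Lex^{-1}\|\le1/2$, then $L$ is invertible, $\|L^{-1}\|\le2\|\Lex^{-1}\|$ and $\kappa(L)\le3\kappa(\Lex)$.
\end{theorem}

This contains \cite[Theorem~1]{H}, where $M_0$ is replaced by
\[
M=M_c^2\Bigl(1+\frac{M_c^2\|B\|^2\|R^{-1}\|}{2\alpha_c}\Bigr)^2(1+M_P)^2 .
\]
Indeed, $M_0\le M$ because $M_c+2w\le M_c^2(1+w)^2$ and $\|D\|\le\|B\|^2\|R^{-1}\|$.

\paragraph{Quantum estimation.}
The next two theorems use the grid of \cite{H},
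\begin{equation}\label{eq:grid}
m=1+\max\{1,\lceil8\pi T\|H\|\rceil\},
\end{equation}
and the parameter
\[
\mathcal C_0=M_0^2\,(1+\alpha_c^{-1}\|H\|)^2\,s^3\kappa(R)^2\,(1+s\|G\|_{\max}).
\]
We write $\Ot$ for bounds up to polylogarithmic factors in $1/\varepsilon$ and the problem parameters.

\begin{theorem}[Optimal-cost estimation]\label{thm:cost}
Under Assumptions~\ref{ass:access} and~\ref{ass:stab}, Problem~\ref{pr:cost} has a quantum algorithm with query complexity
\[
\Ot\Bigl(\frac{\mathcal C_0\|x^0\|^2}{\varepsilon}\log\frac2\delta\Bigr).
\]
\end{theorem}

\begin{theorem}[Optimal-control estimation]\label{thm:control}
Under Assumptions~\ref{ass:access} and~\ref{ass:stab}, Problem~\ref{pr:control} at any node of the grid \eqref{eq:grid} has a quantum algorithm with query complexity
\[
\Ot\Bigl(\frac{\mathcal C_0\,s\,d^{3/2}\|x^0\|\|B\|_{\max}\|R^{-1}\|}{\varepsilon}\log\frac{2d}\delta\Bigr).
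\]
\end{theorem}

In each case, the number of additional one-qubit and CNOT gates obeys the same bound with an extra factor $\log(2ndm)$. These statements imply \cite[Theorems~2 and~3]{H} and the accompanying gate counts. The parameter used there has $M$ in place of $M_0$, and a further summand $s^2\kappa(R)$ in its last factor.

\paragraph{A dimension-uniform example.}
The mass--spring chain of \cite{H} has displacements $\omega\in\mathbb R^{n_m}$, $n_m\ge2$, with
\[
\mathcal M\ddot\omega+\delta_0\dot\omega+\mathcal K\omega=[e_1,e_{n_m}]u,\qquad
\mathcal K=k_0I+k_1\operatorname{tridiag}(-1,2,-1).
\]
Here $\mathcal M$ is diagonal with entries in $[m_-,m_+]$. The state is $x=(\mathcal M\dot\omega,\omega)$, and the weights are $Q=\operatorname{diag}(\mathcal M^{-1},\mathcal K)$, $R=\mu I_2$ and $G=\gamma Q$.

\begin{corollary}[Mass--spring chain]\label{cor:chain}
Fix positive $m_-,m_+,\delta_0,k_0,k_1,\mu,\gamma$. Then $M_c$, $\alpha_c$ and $M_P$ can be chosen independently of $n=2n_m$ and $T$. At a fixed step size, $\kappa(\Lex)$ is bounded uniformly in $n$ and $T$. If Assumption~\ref{ass:access} holds and $\|x^0\|$ is bounded, the query and gate counts of both algorithms are polylogarithmic in $n$ and $2+T$.
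\end{corollary}

\section{Algorithm and proofs}\label{sec:proofs}

\subsection{Horizon-uniform closed-loop and Riccati bounds}\label{sec:stability}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
The feedback $u=R^{-1/2}Kx$ costs at least as much as the optimal control. Hence $\|P(t)\|$ is at most
\begin{equation}\label{eq:MP}
M_P:=\|Q+K^\top K\|\sup_{\|\xi\|=1}\int_0^\infty\|e^{tA_K}\xi\|^2\,\mathrm dt+\|G\|\sup_{t\ge0}\|e^{tA_K}\|^2,
\end{equation}
which is finite because $A_K$ is Hurwitz.

Let $\dot x=A_cx$, and put $u=-R^{-1}B^\top Px$, $r=(Q^{1/2}x,R^{1/2}u)$ and $N=[\,-F\ \ BR^{-1/2}\,]$. By the definition of $A_F$ and by \eqref{eq:dre},
\[
\dot x=A_Fx+Nr,\qquad
\frac{\mathrm d}{\mathrm dt}\,x^\top Px=-x^\top(Q+PDP)x=-\|r\|^2 .
\]
Since $A_F$ is Hurwitz, Lyapunov's theorem gives $X\succ0$ with $A_F^\top X+XA_F=-2I$. Then $V=x^\top(X+\|XN\|^2P)x$ satisfies
\[
\dot V=-2\|x\|^2+2x^\top XNr-\|XN\|^2\|r\|^2\le-\|x\|^2 .
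\]
Also $\|X^{-1}\|^{-1}\|x\|^2\le V\le\sigma\|x\|^2$, where $\sigma=\|X\|+\|XN\|^2M_P$. Thus $\dot V\le-V/\sigma$, and \eqref{eq:stab} holds with
\begin{equation}\label{eq:Mc}
M_c=\sqrt{\sigma\|X^{-1}\|}\ge1,\qquad \alpha_c=\frac1{2\sigma}.
\end{equation}
None of these constants depends on $T$.
\end{proof}

\subsection{Horizon-uniform conditioning}\label{sec:conditioning}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Take an arbitrary vector $q$ with blocks $y_k=(x_k,\lambda_k)$, and let $(a_k,b_k)$ be the blocks of $\Lex q$, for $0\le k<m$. We first show that $\|q\|\le M_0\gamma_h\|\Lex q\|$.

\smallskip\noindent\emph{A trajectory with jumps.}
Define $(x(t),\lambda(t))=e^{(t-t_k)H}y_k$ on $[t_k,t_{k+1})$, and give it the value $y_{m-1}$ at $T$. It jumps by $(a_k,b_k)$ at $t_k$ for $1\le k<m$. Put $z=\lambda-Px$ and $z_k=z(t_k)$. The first block row of $\Lex$ gives $x(0)=a_0$ and $z(T)=b_0$. Between nodes, \eqref{eq:ode} and \eqref{eq:dre} give
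\[
\dot x=A_cx-Dz,\qquad
\dot z=-(\dot P+A^\top P+PA-PDP+Q)x-A_c^\top z=-A_c^\top z .
\]
The jump of $z$ at $t_j$ is $c_j=b_j-P(t_j)a_j$. We record its terminal value as one last jump, to zero, by setting $t_m=T$ and $c_m=-b_0$. Since $t\mapsto\Psi(t_j,t)^\top$ solves the equation for $z$, variation of constants yields
\begin{align*}
z(t)&=-\sum_{j=k+1}^m\Psi(t_j,t)^\top c_j\qquad\text{for $t=t_k$ and for $t_k<t<t_{k+1}$},\\
x_k&=\sum_{j=0}^k\Psi(t_k,t_j)a_j-\int_0^{t_k}\Psi(t_k,t)Dz(t)\,\mathrm dt .
\end{align*}

\smallskip\noindent\emph{The inverse.}
Substitute the first formula into the second, and write $g_{kj}=e^{-\alpha_c|t_k-t_j|}$. By \eqref{eq:stab}, the matrix multiplying $c_j$ in $x_k$ has norm at most
\[
M_c^2\|D\|\int_0^{\min\{t_k,t_j\}}e^{-\alpha_c(t_k+t_j-2t)}\,\mathrm dt\le w\,g_{kj}.
\]
Consequently,
\begin{equation}\label{eq:pointwise}
\|z_k\|\le M_c\sum_{j>k}g_{kj}\|c_j\|,\qquad
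\|x_k\|\le M_c\sum_{j\le k}g_{kj}\|a_j\|+w\sum_{j=1}^mg_{kj}\|c_j\| .
\end{equation}
Let $S$ be the $m\times m$ matrix with ones on the first subdiagonal and zeros elsewhere. The nonnegative matrix $\Gamma=\sum_{i=0}^{m-1}e^{-\alpha_chi}S^i$ has norm at most $\gamma_h$. For $j\le k$ we have $g_{kj}=\Gamma_{kj}$. For $j>k$ we have $g_{kj}\le\Gamma_{j-1,k}$, because $t_j\ge t_{j-1}\ge t_k$. So each of the parts $j\le k$ and $j>k$ of the matrix $(g_{kj})$ has norm at most $\gamma_h$. Writing stacked vectors in bold, we obtain from \eqref{eq:pointwise}
\[
\|\mathbf z\|\le M_c\gamma_h\|\mathbf c\|,\qquad
\|\mathbf x\|\le M_c\gamma_h\|\mathbf a\|+2w\gamma_h\|\mathbf c\| .
\]
The triangle inequality and $\|P\|\le M_P$ now give
\[
\|q\|\le(1+M_P)\|(\mathbf x,\mathbf z)\|
\le(1+M_P)(M_c+2w)\gamma_h\|(\mathbf a,\mathbf c)\|
\le M_0\gamma_h\|\Lex q\| .
\]
Hence the square matrix $\Lex$ is invertible, and $\|\Lex^{-1}\|\le M_0\gamma_h$.

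\smallskip\noindent\emph{The condition number.}
As in \cite{H}, separate the block diagonal of $\Lex$, which has norm $1$. The remainder has one nonzero block in each block row and column, so its norm is $\max\{\|\Pex\|,\|B_T\|\}$. Since $\|B_T\|^2=1+\|G\|^2$, the bound on $\kappa(\Lex)$ follows.

Finally, let $\ell=\|\Lex^{-1}\|^{-1}\le\|\Lex\|$. The hypothesis on $\Phi$ gives $\|L-\Lex\|=\|S\otimes(\Phi-\Pex)\|\le\ell/2$. Therefore $\|Lq\|\ge\ell\|q\|/2$ for all $q$, and $\|L\|\le\frac32\|\Lex\|$. This proves the assertions about $L$.
\end{proof}

\subsection{Taylor discretization and inverse block-encoding}\label{sec:taylor}

Use the grid \eqref{eq:grid}, so that $h\|H\|\le1/(8\pi)$, and put $\nu=M_0\gamma_h\ge1$. If $m=2$, then $\gamma_h\le2$. Otherwise $h^{-1}\le16\pi\|H\|$, and we use $\gamma_h\le1+(\alpha_ch)^{-1}$. In both cases,
\begin{equation}\label{eq:nu}
\|\Lex^{-1}\|\le\nu=\mathcal O\bigl(M_0(1+\alpha_c^{-1}\|H\|)\bigr).
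\end{equation}
We keep three separate registers: the node index, a qubit distinguishing state from costate, and a coordinate register of $\lceil\log_2\max\{n,d\}\rceil$ qubits. The labels (P1)--(P4) refer to Appendix~\ref{app:primitives}. Zero summands are omitted.

\begin{lemma}[Inverse block-encoding]\label{lem:inverse}
Let Assumptions~\ref{ass:access} and~\ref{ass:stab} hold, and let $0<\theta\le1/2$. With $\Ot(\nu(1+\alpha_G)s^3\kappa(R)^2)$ queries, one can encode at scale $8\nu$ a matrix $\Lambda$ with $\|\Lambda-\Lex^{-1}\|\le\theta\nu$. Here $\Ot$ also hides powers of $\log(1/\theta)$.
\end{lemma}

\begin{proof}
Set $\eta=\theta/(18\nu)$. By (P3), $\Ot(s\kappa(R))$ queries encode, at scale $4\|R^{-1}\|$, a matrix $Y$ with $\|Y-R^{-1}\|\le\eta/\|R\|$. Let $H'$ be $H$ with $D$ replaced by $BYB^\top$. From $BB^\top\preceq\|R\|D$ we get $\|B\|^2\le\|R\|\|H\|$. Hence $\|H'-H\|\le\eta\|H\|$, and (P1) encodes $hH'$ at scale
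\[
h\bigl(2\alpha_A+\alpha_Q+4\alpha_B^2\|R^{-1}\|\bigr)\le7s^2\kappa(R)\,h\|H\|\le s^2\kappa(R).
\]
Since $\|hH'\|\le1/2$, (P2) gives a matrix $Z$, encoded at scale $1$, with $\|Z-hH\|\le2\eta$. One use of this encoding takes $\Ot(s^3\kappa(R)^2)$ queries.

Let $p=\lceil\log_2(1/\eta)\rceil$ and $\Phi=\sum_{j=0}^pZ^j/j!$. By (P1), $\Phi$ is encoded at scale $e$ with at most $p^2$ uses of $Z$. Both $Z$ and $hH$ are contractions, so $\|Z^j-(hH)^j\|\le2j\eta$, and
\[
\|\Phi-\Pex\|\le2e\eta+\sum_{j>p}\frac1{j!}\le2e\eta+2^{1-p}\le8\eta .
\]
Theorem~\ref{thm:cond} gives $\|L^{-1}\|\le2\nu$. The identity $L^{-1}-\Lex^{-1}=L^{-1}(\Lex-L)\Lex^{-1}$ then gives $\|L^{-1}-\Lex^{-1}\|\le16\eta\nu^2$. By (P1),
\[
L=\ket0\!\bra0\otimes B_0+(I_m-\ket0\!\bra0)\otimes I_{2n}+\ket0\!\bra{m-1}\otimes B_T-S\otimes\Phi
\]
is encoded at scale $6+\alpha_G$. Finally, (P3) uses this encoding $\Ot(\nu(1+\alpha_G))$ times and encodes, at scale $8\nu$, a matrix $\Lambda$ within $2\eta\nu$ of $L^{-1}$. The total error is at most $18\eta\nu^2=\theta\nu$.
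\end{proof}

\subsection{Output estimation}

As in \cite{H}, both outputs are read from matrix elements of the inverse. Let $\ket{\varphi_i}=\ket0\ket i\ket{x^0}$ for $i=0,1$. The optimal nodal vector is $\|x^0\|\Lex^{-1}\ket{\varphi_0}$.

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
If $\varepsilon\ge\nu\|x^0\|^2/2$, then \eqref{eq:outputs} and \eqref{eq:nu} show that zero is a valid output. Otherwise, set $\theta=\varepsilon/(\nu\|x^0\|^2)$ and note that
\[
J^*=\tfrac12\|x^0\|^2\bra{\varphi_1}\Lex^{-1}\ket{\varphi_0}.
\]
By (P4), $\mathcal O(\theta^{-1}\log(2/\delta))$ uses of $\Lambda$ estimate $\operatorname{Re}\bra{\varphi_1}\Lambda\ket{\varphi_0}$ within $\theta\nu$, with failure probability at most $\delta$. After multiplication by $\frac12\|x^0\|^2$, the total error is at most $\theta\nu\|x^0\|^2=\varepsilon$. Lemma~\ref{lem:inverse} and \eqref{eq:nu} give the query bound.
\end{proof}

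\begin{proof}[Proof of Theorem~\ref{thm:control}]
Put $C=\bra k\otimes\bra1\otimes R^{-1}B^\top$ and $\beta=\alpha_B\|R^{-1}\|\ge\|C\|$. If $\varepsilon\ge\beta\nu\|x^0\|$, zero is again a valid output. Otherwise, set $\theta=\varepsilon/(6\beta\nu\|x^0\|)$ and note that
\[
u^*(t_k)=-\|x^0\|\,C\Lex^{-1}\ket{\varphi_0}.
\]
By (P1) and (P3), $\Ot(s\kappa(R))$ queries encode at scale $4\beta$ a matrix $C'$ within $\theta\beta$ of $C$. Then $C'\Lambda$ is encoded at scale $32\beta\nu$ and is within $5\theta\beta\nu$ of $C\Lex^{-1}$. Estimate each of the $d$ entries of $\operatorname{Re}(C'\Lambda\ket{\varphi_0})$ within $\theta\beta\nu/\sqrt d$, with failure probability at most $\delta/d$, and multiply by $-\|x^0\|$. With probability at least $1-\delta$, the Euclidean error is at most $6\theta\beta\nu\|x^0\|=\varepsilon$. By (P4), this takes $\mathcal O(d^{3/2}\theta^{-1}\log(2d/\delta))$ uses of $C'\Lambda$. Lemma~\ref{lem:inverse} and \eqref{eq:nu} give the query bound.
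\end{proof}

\paragraph{Gate counts.}
Both circuits act on $\Ot(\log(2ndm))$ qubits and nest the primitives to constant depth. At each level, the number of calls is within the stated query bound, and each call adds $\Ot(\log(2ndm))$ gates. This gives the gate counts in Section~\ref{sec:main}.

\subsection{Dimension-uniform bounds for the mass--spring chain}

\begin{proof}[Proof of Corollary~\ref{cor:chain}]
All implied constants depend only on the fixed parameters. Since $k_0I\preceq\mathcal K\preceq(k_0+4k_1)I$, the matrices $A,B,Q,Q^{-1},G,H$ have norm $\mathcal O(1)$. For $u=0$, the energy $\mathcal E=x^\top Qx$ satisfies the usual dissipation and virial identities
\[
\dot{\mathcal E}=-2\delta_0\|\dot\omega\|^2,\qquad
\mathcal E=2\dot\omega^\top\mathcal M\dot\omega-\frac{\mathrm d}{\mathrm dt}\Bigl(\omega^\top\mathcal M\dot\omega+\frac{\delta_0}2\|\omega\|^2\Bigr).
\]
The first shows that $\sup_t\|x(t)\|^2$ and $\int_0^\infty\|\dot\omega\|^2\,\mathrm dt$ are $\mathcal O(\|x(0)\|^2)$. Integrating the second gives the same bound for $\int_0^\infty\|x\|^2\,\mathrm dt$. Thus $A$ is Hurwitz, and \eqref{eq:MP} with $K=0$ gives $M_P=\mathcal O(1)$.

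Take $F=-(A+I)Q^{-1/2}$. Then $A_F=-I$, $X=I$ and $\|N\|=\mathcal O(1)$, so \eqref{eq:Mc} bounds $M_c$ and $\alpha_c^{-1}$. Finally, we may take $s=4$, and we have $d=2$, $\kappa(R)=1$ and $m=\mathcal O(1+T)$ in \eqref{eq:grid}. Theorems~\ref{thm:cond}--\ref{thm:control} give the remaining assertions.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For stabilizable and detectable LQR problems, the conditioning theorem of \cite{H} follows from one Lyapunov inequality and variation of constants. The proof needs no algebraic Riccati equation, no differential Lyapunov equation and no factorization of the shooting matrix. Its stability constants are explicit in the gains $K$ and $F$, so their dependence on the dimension can be checked directly for a given family, as the mass--spring chain illustrates.

\appendix

\section{Quantum algorithm primitives}\label{app:primitives}

The following general results are used only for the quantum algorithms. Calls may be controlled or inverted, and $0<\eta<1/2$.

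\begin{itemize}
\item[(P1)] \emph{Arithmetic} \cite[Sections~4.3--4.4]{GSLW}. Suppose that each $X_j$ is encoded at scale $\alpha_j$. One call to each encoding gives $\sum_j\xi_jX_j$ at scale $\sum_j|\xi_j|\alpha_j$, and gives $X_1X_2$ or $X_1\otimes X_2$ at scale $\alpha_1\alpha_2$. The inverse circuit encodes the adjoint, and a one-qubit rotation increases a scale to any larger value. On $l$ qubits, matrix units, projections onto an interval of indices and the shift $S$ are encoded at scale $1$ with $\mathcal O(l+1)$ gates, using bit flips and reversible addition and comparison \cite{CDKM}. These projections also provide zero-padded identity matrices and any further zero padding.

\item[(P2)] \emph{Amplification} \cite[Section~3.4]{GSLW}. If $X$ is encoded at scale $\alpha\ge1$ and $\|X\|\le1/2$, then $\mathcal O(\alpha\log(\alpha/\eta))$ calls encode, at scale $1$, a matrix within $\eta$ of $X$.

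\item[(P3)] \emph{Inversion} \cite[Section~3.7]{GSLW}. If an invertible $X$ is encoded at scale $\alpha$ and $\|X^{-1}\|\le\rho$, then $\mathcal O(\alpha\rho\log(\alpha\rho/\eta))$ calls encode, at scale $4\rho$, a matrix within $\eta\rho$ of $X^{-1}$.

\item[(P4)] \emph{Matrix-element estimation} (the Hadamard test with amplitude estimation \cite{BHMT}). Let $X$ be encoded at scale $\alpha$, let circuits prepare $\ket\psi$ and $\ket\varphi$, and let $0<\epsilon\le\alpha$. Then $\mathcal O((\alpha/\epsilon)\log(2/\delta))$ calls to these circuits estimate $\operatorname{Re}\bra\psi X\ket\varphi$ within $\epsilon$, with probability at least $1-\delta$.
\end{itemize}

Both (P2) and (P3) apply odd polynomials to singular values, so they preserve zero padding exactly. In (P2)--(P4), the number of additional gates per call is at most linear in the number of qubits. A sum of $j$ terms in (P1) takes $\mathcal O(j\log(2j))$ additional gates.

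\end{document}
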